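\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}

\title{A First Moment Analysis of the\\ Spanning Tree Wavelet Detector}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of testing for a piecewise constant signal on a graph in Gaussian noise.
Sharpnack, Krishnamurthy and Singh showed that wavelets built on a uniform spanning tree detect such a signal at signal-to-noise ratio $\omega(\sqrt{r_{\max}\log d}\,\log n)$, where $r_{\max}$ is the largest effective resistance of an admissible cut.
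Their proof relies on a concentration inequality derived from negative association.
We give a short, self-contained proof for the same detector.
It expands the signal into step functions, one for each tree edge, and then applies Markov's inequality.
The one expansion yields both the sparsity of the wavelet coefficients and the link to effective resistance.
In a separate supplement we improve the rate by a factor of $\sqrt{\log n}$, and show that the original rate holds even if the signal is chosen after the tree.
\end{abstract}

\section{Introduction}

This paper concerns the detection of a faint signal that changes value across few edges of a known graph, such as an outbreak confined to one region of a contact network.
Sharpnack, Krishnamurthy and Singh \cite{sks} proposed an efficient test that applies to every graph: draw a spanning tree uniformly at random, build a Haar basis on it, and threshold the largest coefficient of the data.
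Their main theorem \cite[Section 4.2]{sks} bounds the signal strength that this test needs in terms of effective resistances.
Our aim is to prove that theorem with as little machinery as possible.

\subsection{Contributions}

The proof in \cite{sks} establishes sparsity by counting activated edges, and deduces a guarantee for a fixed tree.
It then imports Kirchhoff's formula and a Chernoff bound for the negatively associated edges of a random tree \cite{fh}, inverts that bound, and substitutes the result into the fixed tree guarantee.

We work from a single identity, the expansion \eqref{eq:steps} of a signal into steps.
It reduces sparsity to the case of one cut edge (Section 2).
Its average over all trees is Kirchhoff's formula, and Markov's inequality then bounds the risk directly (Section 3).
We use no determinants, no random walks, and nothing about the joint law of two or more edges of the tree.
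The proof is complete at the end of Section 3.
Section 4 and the appendix contain strengthenings that go beyond the argument of \cite{sks}, and the main proof does not depend on them.

\subsection{Problem Setup}

Let $G=(V,E)$ be a connected graph with $n\ge2$ vertices.
Name the ends of each edge $e^+$ and $e^-$ arbitrarily, and define the incidence matrix by $(\nabla x)_e=x_{e^+}-x_{e^-}$.
For a spanning tree $\Tcal$, let $\nabla_\Tcal$ consist of the rows indexed by $\Tcal$.
We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_0$ for the number of non-zero entries.
We observe $y=x+\epsilon$, where $\epsilon\sim N(0,\sigma^2I)$ and $\sigma$ is known, and we test
\[
H_0:\ x=0\qquad\text{against}\qquad H_1:\ x\in\Xcal=\{x\in\RR^V:\|\nabla x\|_0\le\rho,\ \|x\|\ge\mu\}.
\]
With $\Delta=\nabla^\top\nabla$, the effective resistance of an edge is $r_e=(\nabla\Delta^\dagger\nabla^\top)_{ee}$. Put
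\[
r(C)=\sum_{e\in C}r_e\quad(C\subseteq E),\qquad r_{\max}=\max_{x\in\Xcal}r(\supp\nabla x).
\]
We exclude the degenerate case $r_{\max}=0$, in which $\Xcal$ contains only constants.

The test uses a random tree $\Tcal$ that is independent of $\epsilon$. Its risk is
\[
R=\PP_0\{\text{reject}\}+\sup_{x\in\Xcal}\PP_x\{\text{accept}\},
\]
with probabilities taken over both $\Tcal$ and $\epsilon$.
The hypotheses are \emph{asymptotically distinguished} if $R\to0$ as $n\to\infty$.
One may instead take the supremum before averaging over $\Tcal$, which gives a risk $R^+$.
The two are identified in \cite{sks}, although in general only $R\le R^+$ holds.
The proof there fixes the signal before drawing the tree, and so bounds $R$.
We treat $R$ in Section 3 and $R^+$ in Section 4.

\subsection{Related Work}

The basis, the form of the sparsity bound, and the passage from sparsity to a large coefficient are due to \cite{sks}.
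Chen, Singh and Kova\v{c}evi\'c \cite[Theorem 3]{csk} prove a similar sparsity bound for hierarchies whose pieces are all connected.
Later work has analyzed other procedures: a scan statistic for indicator signals, which attains a better rate and again uses the concentration inequality \cite{less}, and estimators based on depth-first search \cite{dfs} or on resistance-weighted penalties \cite{fg}.
We know of no other proof for the wavelet detector itself.

Our tools are classical.
The step expansion is the expansion of a potential difference in fundamental cuts.
The proof of Kirchhoff's formula by averaging projections goes back to Nerode and Shank \cite{ns}; see also \cite{biggs}.
The closest precedent for using only the \emph{expected} cut size of a random spanning tree is the work of Cesa-Bianchi, Gentile, Vitale and Zappella on online prediction \cite{cgvz}.

\section{Spanning Tree Wavelets}

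In this section we recall the basis of \cite{sks} and show that it represents signals with small cuts sparsely.
Fix a spanning tree $\Tcal$ with degrees at most $d$, where $d\ge2$, and set
\[
h=\lceil\log_2d\rceil,\qquad L=h\lceil\log_2n\rceil .
\]
Begin with the vector $\one/\sqrt n$ and the subtree $A=V$. Whenever $|A|\ge2$, do the following.
\begin{enumerate}
\item Choose a \emph{balancing vertex} $v$, so that every component of $A\setminus v$ has at most $|A|/2$ vertices.
(To find one, keep stepping into an oversized component. Each step shrinks the largest component.)
\item List the components of $A\setminus v$ in any order and add $v$ to a smallest one.
These sets are the \emph{blocks} of $A$.
If $|A|=2$, the blocks are instead its two vertices.
\item Cut the list into two halves, as equal in length as possible, with unions $C_1$ and $C_2$.
Add to the basis the unit vector proportional to $\one_{C_1}/|C_1|-\one_{C_2}/|C_2|$.
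Repeat within each half until single blocks remain.
These vectors are the \emph{wavelets of $A$}.
\item Recurse on each block.
\end{enumerate}
We call $V$ and all the blocks that arise \emph{cells}.
Each block of $A$ is a subtree with at most $\lceil|A|/2\rceil$ vertices, and it lies in the support of at most $h$ wavelets of $A$.
There are $n-1$ wavelets in all.
Each sums to zero, and every earlier vector is constant on its support.
The $n$ vectors are therefore the rows of an orthogonal matrix $B$.
(The constant vector and the splitting of pairs are left implicit in \cite{sks}, where $B$ is likewise used as a complete basis.)

For $e\in\Tcal$, let the \emph{step} $s_e\in\RR^V$ be the indicator of the component of $\Tcal\setminus e$ that contains $e^+$.
Every $x\in\RR^V$ satisfies
\begin{equation}\label{eq:steps}
x=c\one+\sum_{e\in\Tcal}(\nabla x)_e\,s_e\qquad\text{for some }c\in\RR,
\end{equation}
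because $x$ and the sum have the same increment across each edge of $\Tcal$.

\begin{lemma}\label{lem:sparse}
For every $x\in\RR^V$, $\|Bx\|_0\le1+L\|\nabla_\Tcal x\|_0$.
\end{lemma}

\begin{proof}
By \eqref{eq:steps} it suffices to show that a step $s_e$ is orthogonal to all but $L$ wavelets.
If a cell does not contain the edge $e$, then $s_e$ is constant on it and is orthogonal to its wavelets.
If a cell $A$ contains $e$, then the side of $e$ in $A$ away from the balancing vertex lies in one block, and $s_e$ is constant on the rest of $A$.
So only the at most $h$ wavelets of $A$ that cover this block can contribute.
Cells of one generation are disjoint, and after $\lceil\log_2n\rceil$ generations only single vertices remain.
Hence at most $\lceil\log_2n\rceil$ cells contain $e$.
\end{proof}

\section{Uniform Spanning Trees}

From now on $\Tcal$ is a uniform spanning tree (UST) of $G$, and $d\ge2$ bounds its degrees.
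For instance, $d$ may be the maximum degree of $G$.
We first compute the mean of $\|\nabla_\Tcal x\|_0$, and then see that the mean is all that the detector requires.

\subsection{Steps and Effective Resistance}

Averaging \eqref{eq:steps} over the tree produces the effective resistances.

\begin{lemma}[Kirchhoff]\label{lem:kirchhoff}
$\PP\{e\in\Tcal\}=r_e$ for every edge $e$. Hence $\EE\|\nabla_\Tcal x\|_0=r(\supp\nabla x)$.
\end{lemma}

\begin{proof}
Set $s_e=0$ when $e\notin\Tcal$, and let $P\in\RR^{E\times E}$ have columns $\EE\nabla s_e$, so that $P_{ee}=\PP\{e\in\Tcal\}$.
The columns lie in the range of $\nabla$.
Applying $\nabla$ to \eqref{eq:steps} and averaging gives $P\nabla x=\nabla x$, so $P$ is a projection onto that range.
Let $N$ be the number of spanning trees. Indexing the trees that contain $e$ by $F=\Tcal\setminus e$, we get
\[
P_{fe}=\EE\,[s_e(f^+)-s_e(f^-)]=\frac1N\sum_F\pm1 .
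\]
Here $F$ runs over the two-component spanning forests whose components are joined by both $e$ and $f$, and the sign is $+$ exactly when $e^+$ and $f^+$ lie in the same component.
This is symmetric in $e$ and $f$.
Thus $P$ is the orthogonal projection $\nabla\Delta^\dagger\nabla^\top$, and $P_{ee}=r_e$.
\end{proof}

A non-constant signal cuts every spanning tree, so in particular $r_{\max}\ge1$.

\subsection{The UST Detector}

We can now prove the main theorem of \cite{sks}, together with an explicit bound on the risk.

\begin{theorem}\label{thm:main}
Let $B$ be the UST wavelet basis, let $0<\delta<1$, and reject $H_0$ when $\|By\|_\infty>\tau=\sigma\sqrt{2\log(n/\delta)}$. Then
\[
R\le2\delta+\frac{4\tau^2(1+Lr_{\max})}{\mu^2}.
\]
In particular, with $\delta=1/n$, the test asymptotically distinguishes $H_0$ from $H_1$ whenever
\[
\frac\mu\sigma=\omega\left(\sqrt{r_{\max}\log d}\,\log n\right).
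\]
\end{theorem}

\begin{proof}
Given the tree, each coordinate of $B\epsilon$ is $N(0,\sigma^2)$.
So $\PP\{\|B\epsilon\|_\infty>\tau\}\le n\exp(-\tau^2/2\sigma^2)=\delta$, which bounds the probability of a false alarm.
Now fix $x\in\Xcal$.
If the test accepts and $\|B\epsilon\|_\infty\le\tau$, then $\|Bx\|_\infty\le2\tau$, and Lemma~\ref{lem:sparse} gives
\begin{equation}\label{eq:miss}
\mu^2\le\|Bx\|^2\le4\tau^2\left(1+L\|\nabla_\Tcal x\|_0\right).
\end{equation}
By Lemma~\ref{lem:kirchhoff} the right side has mean at most $4\tau^2(1+Lr_{\max})$.
By Markov's inequality, \eqref{eq:miss} holds with probability at most $4\tau^2(1+Lr_{\max})/\mu^2$, which proves the bound on $R$.
For $\delta=1/n$ this bound is $2/n+O(\sigma^2r_{\max}\log d\,\log^2n/\mu^2)$, since $r_{\max}\ge1$.
\end{proof}

\begin{remark}
If $d$ bounds the degrees of $\Tcal$ only with probability $1-\eta$, the same proof applies with $\eta$ added to the risk.
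So, here and below, $d$ may be any bound on the degrees of the random tree that holds with probability tending to one.
\end{remark}

\section{Sharper Guarantees}

This section supplements Theorem~\ref{thm:main} with two improvements.
They rest on the following lemmas, which are proved in the appendix.
The first says that the depth of the recursion does not affect the size of the largest coefficient.

\begin{lemma}\label{lem:energy}
For every spanning tree $\Tcal$ with degrees at most $d$ and every $x\in\RR^V$,
\[
\|x\|^2\le600\,h\,(1+\|\nabla_\Tcal x\|_0)\,\|Bx\|_\infty^2 .
\]
\end{lemma}

The second controls all signals at once.
It is a version of the thinness bound for random spanning trees of Asadpour et al.\ \cite{agmos}.

\begin{lemma}\label{lem:thin}
Let $\alpha=\log_2(3n^2)$.
With probability at least $1-2/n$, the UST satisfies $\|\nabla_\Tcal x\|_0\le\alpha\,r(\supp\nabla x)$ for all $x\in\RR^V$.
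\end{lemma}

The logarithm saved by the first lemma can either be kept or be spent on the second. Spending it bounds
\[
R^+=\PP_0\{\text{reject}\}+\EE\sup_{x\in\Xcal}\PP_x\{\text{accept}\mid\Tcal\},
\]
the risk against an adversary who sees the tree.

\begin{theorem}\label{thm:sharp}
Consider the test of Theorem~\ref{thm:main} with $\delta=1/n$.
\begin{enumerate}
\item[(a)] If $\mu/\sigma=\omega(\sqrt{r_{\max}\log d\,\log n})$, then $R\to0$.
\item[(b)] If $\mu/\sigma=\omega(\sqrt{r_{\max}\log d}\,\log n)$, then $R^+\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:energy} we may replace \eqref{eq:miss} with $\mu^2\le2400\,h\tau^2(1+\|\nabla_\Tcal x\|_0)$, where $\tau^2=4\sigma^2\log n$.
Markov's inequality gives (a) as before.
In (b), for large $n$ we have $\mu^2>2400\,h\tau^2(1+\alpha r_{\max})$.
On the event of Lemma~\ref{lem:thin}, the test then rejects for every $x\in\Xcal$ whenever $\|B\epsilon\|_\infty\le\tau$.
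Hence $R^+\le2\delta+2/n$.
\end{proof}

\section{Discussion}

We derived the guarantee for the UST wavelet detector from the step expansion and one first moment.
The applications in \cite{sks} to edge transitive, $k$-nearest neighbor and $\epsilon$-graphs use the theorem only through bounds on $r_{\max}$, so they are unaffected by the change of proof.
Concentration gives a better dependence on the failure probability at finite $n$, but the asymptotic statement has no use for it.
In exchange, the risk bound of Theorem~\ref{thm:main} holds for any distribution on spanning trees, however its edges are correlated, once $r_e$ is replaced by $\PP\{e\in\Tcal\}$.

\appendix
\section{Proofs for Section 4}

\subsection{Proof of Lemma~\ref{lem:energy}}

If $x$ is constant then $\|Bx\|_\infty=\|x\|$.
So assume that it is not, and rescale so that $h\|Bx\|_\infty^2=1$.
For non-empty $F\subseteq V$ put $z_F=|\one_F^\top x|/\sqrt{|F|}$.

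We first bound these averages.
Let $F$ be a non-empty union of blocks of a cell $A$, and suppose that $\one_F$ is constant on $A$ outside at most $j$ blocks, where $j\ge1$.
The vector $g=\one_F/|F|-\one_A/|A|$ is supported on $A$, sums to zero, and is constant on each block.
It is therefore a combination of wavelets of $A$, and only the at most $jh$ wavelets that cover an exceptional block can occur.
Since $\|g\|^2=1/|F|-1/|A|$, the Cauchy--Schwarz inequality gives $|g^\top x|\le\sqrt{jh}\,\|g\|\,\|Bx\|_\infty\le\sqrt{j/|F|}$. Hence
\[
z_F\le\sqrt j+\sqrt{|F|/|A|}\;z_A .
\]
For a single block we have $j=1$ and $|F|\le\lceil|A|/2\rceil\le\frac23|A|$.
As $z_V\le1$ and $1+6\sqrt{2/3}<6$, induction from $V$ downwards gives $z_A\le6$ for every cell.
Consequently
\begin{equation}\label{eq:avg}
z_F^2\le(\sqrt j+6)^2\le49j,\qquad\text{and}\qquad x_u^2=z_{\{u\}}^2\le36\quad(u\in V).
\end{equation}

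Now delete from $\Tcal$ the edges across which $x$ changes.
Let $S$ be one of the resulting components, and let $a$ be the value of $x$ on it.
Call an edge of $\Tcal$ a \emph{boundary edge} if exactly one of its ends is in $S$.
We claim that if $b\ge1$ and a cell $A$ contains at most $b$ boundary edges, then
\begin{equation}\label{eq:piece}
a^2|S\cap A|\le147(2b-1).
\end{equation}
We induct on $|A|$. For $|A|\le2$ the claim follows from \eqref{eq:avg}.
Otherwise let $v$ be the balancing vertex of $A$, and let $A_1,A_2,\dots$ be its blocks.
If $v\notin S$, then $S\cap A$ is empty or is a subtree that avoids $v$.
It lies in one block, and we apply the inductive hypothesis to that block.

Suppose that $v\in S$.
The subtrees $A_i\cup\{v\}$ partition the edges of $A$.
Let the $i$th contain $b_i$ boundary edges, and let $j$ be the number of indices with $b_i\ge1$.
The union $F$ of the blocks with $b_i=0$ lies in $S$, so $a^2|F|\le49\max\{j,1\}$ by \eqref{eq:avg}.
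If $j\le1$, then $|F|\ge|A|/3$ and so $a^2|A|\le147$.
If $j\ge2$, the inductive hypothesis gives
\[
a^2|S\cap A|\le49j+147\sum_{i:\,b_i\ge1}(2b_i-1)\le294b-98j\le147(2b-1).
\]
This proves \eqref{eq:piece}.

Finally take $A=V$ and sum over the components $S$.
Each has at least one boundary edge, and each deleted edge bounds exactly two components.
Hence $\|x\|^2\le588\|\nabla_\Tcal x\|_0$. \qed

\subsection{Proof of Lemma~\ref{lem:thin}}

As in \cite{agmos}, we combine a tail bound for each cut with a count of the cuts.
The idea of counting cuts by their traces on a spanning tree is taken from \cite{karger}.

Since $r_e$ is a diagonal entry of the orthogonal projection onto the range of $\nabla$, we have $r_e=\max\{(\nabla u)_e^2:\|\nabla u\|\le1\}$.
Contracting a forest $F$ restricts this maximum to those $u$ that do not change across $F$, so it cannot increase $r_e$.
Given $F\subseteq\Tcal$, the rest of $\Tcal$ is a UST of the contracted graph, and the proof of Lemma~\ref{lem:kirchhoff} allows parallel edges.
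Thus $\PP\{e\in\Tcal\mid F\subseteq\Tcal\}\le r_e$ for $e\notin F$.
It follows that $\PP\{F\subseteq\Tcal\}\le\prod_{e\in F}r_e$ for every $F\subseteq E$.
For any $C\subseteq E$, therefore,
\[
\EE\,2^{|\Tcal\cap C|}=\sum_{F\subseteq C}\PP\{F\subseteq\Tcal\}\le\prod_{e\in C}(1+r_e)\le3^{r(C)},
\]
and Markov's inequality gives $\PP\{|\Tcal\cap C|>\alpha\,r(C)\}\le n^{-2r(C)}$.

Let $C$ range over the edge sets that cross a partition of $V$ into two non-empty parts.
For each spanning tree, $C\mapsto\Tcal\cap C$ is a bijection onto the non-empty subsets of $\Tcal$.
By Lemma~\ref{lem:kirchhoff} and Jensen's inequality,
\[
\sum_Cn^{-2r(C)}\le\EE\sum_Cn^{-2|\Tcal\cap C|}=(1+n^{-2})^{n-1}-1\le\frac2n .
\]
So with probability at least $1-2/n$ we have $|\Tcal\cap C|\le\alpha\,r(C)$ for all such $C$.
For a non-constant $x$, sum this inequality over the cuts that separate each level set of $x$ from its complement.
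Every edge of $\supp\nabla x$ belongs to exactly two of these cuts and no other edge belongs to any, so the lemma follows. \qed

\end{document}
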